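# A Diophantine threshold in the central limit theorem for the Euler–Maruyama scheme with decreasing step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pei and Xu proved a central limit theorem (CLT) and a functional CLT (FCLT) for the Euler–Maruyama scheme with additive Gaussian noise, a Lipschitz partially dissipative drift and a Lipschitz test function. For non-increasing steps $\eta_k\asymp k^{-\beta}$, $0<\beta<1$, they require $\beta>1/2$. We determine how far this exponent can be lowered, for every symmetric innovation law with identity covariance and finite moments of all orders. The threshold is $\beta_*=1/(2+1/\kappa)$, where $\kappa\in[1,\infty]$ measures how closely the characteristic function returns to $1$.

- (i) For $\beta>\beta_*$ the CLT holds, and so does the FCLT whenever its time change exists.
- (ii) For $\beta<\beta_*$ there are steps $\eta_k\sim k^{-\beta}$ and a $C^1$ drift such that, for a generic test function in $C_b^1$, the normalized error is not tight.
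- (iii) Gaussian innovations have $\beta_*=1/3$, and Rademacher innovations have $\beta_*=1/2$. A scalar law with atoms $\pm x_1,\pm x_2$ has $\beta_*=(\mu-1)/(2\mu-1)$ if $x_2/x_1$ is irrational with irrationality exponent $\mu$.
- (iv) In dimension one, the exact powers $\eta_k=\gamma k^{-\beta}$ have threshold $1/3$ for every innovation law as above. Asymptotically equivalent step sequences can therefore have different thresholds.

## 1. Introduction

Let $\pi$ be the invariant measure of the dissipative stochastic differential equation
$$dX_t=b(X_t)\,dt+\sigma\,dB_t$$
on $\mathbb R^d$. Its Euler–Maruyama (EM) scheme with step sizes $\eta_k$ and i.i.d. innovations $\xi_k$ is
$$\theta_k=\theta_{k-1}+\eta_kb(\theta_{k-1})+\sqrt{\eta_k}\,\sigma\xi_k,\qquad\theta_0=x.$$
For a Lipschitz function $h$, put
$$S_n(h)=\sum_{k=0}^{n-1}[h(\theta_k)-\pi(h)],\qquad T_n=\sum_{k=1}^n\eta_k^{-1}.$$
Let $\mathcal A$ be the generator of $X$, and let $\varphi$ solve $\mathcal A\varphi=h-\pi(h)$. For Gaussian innovations, Pei and Xu (2025) established the CLT
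$$S_n(h)/\sqrt{T_n}\Rightarrow\mathcal N\big(0,\pi(|\sigma^\top\nabla\varphi|^2)\big)\tag{1.1}$$
and the FCLT
$$\big\{S_{\lfloor nt\rfloor}(h)/\sqrt{T_n}\big\}_{t\in[0,1]}\Rightarrow\sqrt{\pi(|\sigma^\top\nabla\varphi|^2)}\,\{B^1_{a(t)}\}_{t\in[0,1]}\quad\text{in }D[0,1].\tag{1.2}$$
Here $a(t)=\lim_nT_{\lfloor nt\rfloor}/T_n$, and $B^1$ is a scalar Brownian motion. Because $\varphi$ has little regularity, they assume that
$$\sum_k\eta_k^{2-\epsilon}<\infty\quad\text{for some }\epsilon\in(0,1).\tag{1.3}$$
For $\eta_k\asymp k^{-\beta}$, this means $\beta>1/2$.

We ask how far (1.3) can be relaxed, and which property of the Gaussian law a relaxation has to use. The second question matters because weak schemes are often run with discrete innovations that match a few Gaussian moments. We find that the relevant property is arithmetic. The exponent can be lowered to $1/3$ for the Gaussian law. It cannot be lowered at all for a law supported on a lattice, however many moments that law matches.

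### 1.1. Related work

Lamberton and Pagès (2002) studied step-weighted averages with general innovations and smooth $\varphi$. Their critical exponent is $1/3$ when the third moments vanish and $1/2$ otherwise. In that theory, Gaussian and Rademacher innovations have the same threshold. Lemma 5.2 below is their bias computation, adapted to unweighted averages. Lu, Tan and Xu (2022) proved a CLT for constant steps and smooth test functions.

Pedrotti and Whalley (2026) obtained a first-order Wasserstein bias for strongly convex potentials with Lipschitz gradient, using Gaussian innovations. The square-root lower bound of Li and Wu (2026, Proposition M.1) for constant-step stochastic approximation comes from a nonzero third moment. All our innovations are symmetric.

The closest work on the arithmetic side is Bobkov (2018), on sums of $N$ i.i.d. real variables with characteristic function $f$. He showed that, up to logarithms and for $s\ge1$, the bound $1-|f(u)|\gtrsim|u|^{-2s}$ is equivalent to an Edgeworth error $O(N^{-1/2-1/(2s)})$. He also treated four-point laws through Roth's theorem. See Angst and Poly (2017) for this weak Cramér condition.

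The exponent in our Theorem 2.8 is Bobkov's with $N=1/\eta$, and our four-point example follows his. His results do not cover ergodic averages with a rough drift. Theorem 2.7 shows that the obstruction for i.i.d. sums need not carry over to them.

### 1.2. Contributions and approach

The lower bound is a resonance construction. We add to a flat piece of the potential a small ripple, at a frequency that the innovations almost fail to damp. This produces a function whose average along the scheme is nearly zero, while its integral against $\pi$ is not. Infinitely many ripples fit into one $C^1$ drift.

The matching upper bound has to work for purely atomic laws and without derivatives of $\nabla b$. We use entropy: a drift step lowers it by at most $O(\eta)$, so on average a noise step can raise it only slightly. The law of the scheme is then almost invariant under the noise. Entropy increments are used in a similar spirit by Benjamini et al. (2015) for random walks, and by Balasubramanian et al. (2022) for the Gaussian Langevin algorithm.

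For exact powers, a fixed high frequency is resonant during only a small fraction of the steps. In dimension one we exploit this through an energy estimate for distribution functions.

### 1.3. Notations

Write $\Sigma=\sigma\sigma^\top$, $\zeta=\sigma\xi_1$, $q(u)=\mathbb E\cos\langle u,\zeta\rangle$ and $V(x)=1+|x|^2$. Conditional expectation given the first $i$ steps is $\mathbb E_i$. The Fourier transform $\hat f$ is unitary, and $\varpi$ is the density of $\pi$. Constants $c,C>0$ may change from line to line.

Most estimates concern a range of indices on which $\eta_k\asymp\delta^2$, with $\delta$ small. On $n<k\le2n$ we take $\delta=n^{-\beta/2}$, so that $\sqrt{T_n}\asymp\sqrt n/\delta$.

We fix a small $\epsilon\in(0,1/2)$ and write $A\lessapprox B$ if $A\le C\delta^{-C'\epsilon}B$. Here $C$ may depend on $\epsilon$ and the model, but $C'$ depends only on $d$. This notation absorbs powers of $\log(1/\delta)$.

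### 1.4. Organization of this paper

Section 2 states the results. Section 3 reduces the limit theorems to a bound on one remainder, using lemmas proved in Appendix A. Sections 4, 5 and 6 prove the three main theorems, and Section 7 proves the by-product.

## 2. Assumptions and main results

### 2.1. Assumptions

The first assumption is that of Pei and Xu.

**Assumption 2.1.** The matrix $\sigma$ is invertible. There are $L,K_1>0$ and $K_2\ge0$ such that, for all $x,y$,
$$|b(x)-b(y)|\le L|x-y|,\qquad\langle b(x)-b(y),x-y\rangle\le-K_1|x-y|^2+K_2.$$

**Assumption 2.2.** The $\xi_k$ are i.i.d. copies of a vector $\xi\overset d=-\xi$ with covariance $I_d$ and finite moments of all orders.

**Assumption 2.3.** The sequence $\{\eta_k\}$ is non-increasing, and $\eta_k\asymp k^{-\beta}$ for some $\beta\in(0,1)$.

With $\inf\emptyset=\infty$, define
$$\kappa=\inf\Big\{s\ge1:\ \liminf_{|u|\to\infty}|u|^{2s}\big(1-\mathbb E\cos\langle u,\xi\rangle\big)>0\Big\},\qquad\beta_*=\frac1{2+1/\kappa}.$$
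Replacing $\xi$ by $\zeta$ does not change $\kappa$. The lower bound needs steps that occasionally pause.

**Assumption 2.4.** For some $c>0$ and every large power of two $n$, the sequence $\{\eta_k\}$ is constant on at least $cn/\log n$ consecutive indices in $(n,2n]$.

**Remark 2.1.** Let $\iota$ be the continuous function with $\iota(t)=t$ for $t\le4$ that, for each $j\ge2$, equals $2^j$ on $[2^j,2^j(1+1/j)]$ and is affine on $[2^j(1+1/j),2^{j+1}]$. The steps $\eta_k=\gamma\,\iota(k)^{-\beta}$ satisfy Assumptions 2.3 and 2.4. Moreover $\eta_k\sim\gamma k^{-\beta}$ and $\eta_{k-1}-\eta_k=o(\eta_k^2)$. For small $\gamma$, they satisfy every step-size hypothesis of Pei and Xu except possibly (1.3).

### 2.2. The main results

**Theorem 2.5.** *Let Assumptions 2.1–2.3 hold with $\beta>\beta_*$. Then (1.1) holds for every Lipschitz $h$. If the limit $a(t)$ exists for all $t\in[0,1]$, then (1.2) holds as well.*

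**Theorem 2.6.** *Let $\sigma$ be invertible, and let Assumptions 2.2–2.4 hold with $\beta<\beta_*$. There is $U\in C^2(\mathbb R^d)$, equal to $|x|^2/2$ outside a ball, such that $b=-\Sigma\nabla U$ satisfies Assumption 2.1 and the following holds. For every starting point, the set of $h$ for which $\{S_n(h)/\sqrt{T_n}\}_n$ is tight is meagre in $C_b^1(\mathbb R^d)$.*

**Theorem 2.7.** *Let $d=1$ and $\sigma\ne0$, let Assumption 2.2 hold, and let $\eta_k=\gamma k^{-\beta}$ with $\gamma>0$ and $0<\beta<1$. Then (1.1) and (1.2) hold for all $b$ satisfying Assumption 2.1 and all Lipschitz $h$ if and only if $\beta>1/3$.*

**Examples.**

(a) If $\xi$ has a density, then $\kappa=1$ and $\beta_*=1/3$. This covers the scheme of Pei and Xu.

(b) If $\xi$ takes values in a lattice, then $\kappa=\infty$ and $\beta_*=1/2$. This covers Rademacher innovations and the usual three-point law on $\{0,\pm\sqrt3\}$.

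(c) Let $d=1$, and let $\xi$ have exactly the atoms $\pm x_1,\pm x_2$, where $x_2/x_1$ is irrational with irrationality exponent $\mu$. Then
$$1-\mathbb E\cos(2\pi u\xi)\asymp\operatorname{dist}(ux_1,\mathbb Z)^2+\operatorname{dist}(ux_2,\mathbb Z)^2.$$
Hence $\kappa=\mu-1$ (see Bobkov, 2018, Section 6), and
$$\beta_*=\frac{\mu-1}{2\mu-1}.$$
The four-point Gauss–Hermite law has $x_2/x_1=\sqrt2+\sqrt3$, so its threshold is $1/3$ by Roth (1955). By (b), the two-point and three-point Gauss–Hermite laws have threshold $1/2$.

(d) Every $\beta_*\in[1/3,1/2]$ occurs for a finitely supported scalar law matching any given number of Gaussian moments. Start from the Gauss–Hermite law with $2m\ge4$ nodes. Move the nodes slightly and symmetrically, so that either all are rational, or all are rational except one pair with a prescribed $\mu\in[2,\infty)$. Recompute the weights from the moments of orders $0,\dots,2m-1$. This Vandermonde system has a positive symmetric solution, and $\kappa$ is found as in (b) or (c).

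### 2.3. A by-product of independent interest

For a small constant step $\eta$, let $\pi_\eta$ be any invariant law of the scheme.

**Theorem 2.8.** *Under Assumptions 2.1 and 2.2, $\mathbf W_1(\pi_\eta,\pi)=O(\eta^\vartheta)$ for every $\vartheta<\frac12+\frac1{2\kappa}$. For every $\vartheta>\frac12+\frac1{2\kappa}$, this bound fails for some $C^1$ drift satisfying Assumption 2.1.*

### 2.4. Discussion of a special case

Take $d=1$, $\sigma=1$, Rademacher innovations and $1/3<\beta<1/2$. The steps $k^{-\beta}$ always give the CLT, whereas the equivalent steps $\iota(k)^{-\beta}$ can destroy tightness.

Here is an informal explanation. Where the drift vanishes and the step is constant, the scheme stays on one coset of $\sqrt\eta\,\mathbb Z$. A drift with period and amplitude of order $\sqrt\eta$ has bounded Lipschitz constant, and it pulls the scheme towards a preferred coset in time of order one. A Lipschitz test function sees this as a bias of order $\sqrt\eta$. With exact powers, the mesh $\sqrt{\eta_k}$ soon moves away from any fixed period.

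Two cases remain open here when $\kappa>1$. One is the endpoint $\beta=\beta_*$ for general steps. The other is that of exact powers with $d\ge2$ and $1/3<\beta\le\beta_*$.

## 3. Decomposition, Poisson equation and auxiliary lemmas

Assumptions 2.1 and 2.2 are in force throughout this section.

### 3.1. The strategy

Define
$$\Phi_\eta(x)=x+\eta b(x),\qquad Q_\eta f(x)=\mathbb Ef(x+\sqrt\eta\,\zeta),\qquad P_\eta f=(Q_\eta f)\circ\Phi_\eta,$$
$$D_\eta f=\eta^{-1}(Q_\eta f-f)-\tfrac12\langle\Sigma,\nabla^2f\rangle_{\rm HS},\qquad e_\eta=\eta^{-1}(P_\eta\varphi-\varphi)-\mathcal A\varphi.$$
A subscript $k$ stands for $\eta=\eta_k$, and we set $Y_k=\Phi_k(\theta_{k-1})$. We use the following variant of the decomposition of Pei and Xu:
$$S_m(h)=\sum_{k=1}^m\frac{\varphi(\theta_k)-\varphi(\theta_{k-1})}{\eta_k}-M_m-R_m,\tag{3.1}$$
where
$$M_m=\sum_{k=1}^m\frac{\varphi(\theta_k)-P_k\varphi(\theta_{k-1})}{\eta_k},\qquad R_m=\sum_{k=1}^me_k(\theta_{k-1}).$$
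The terms of $R_m$ can have size about $\sqrt{\eta_k}$, and adding their absolute values leads to (1.3). Any improvement has to come from cancellation in $R_m$.

### 3.2. Poisson equation and moments

**Lemma 3.1.** *For Lipschitz $h$, the function $\varphi(x)=-\int_0^\infty[\mathbb Eh(X_t^x)-\pi(h)]\,dt$ is Lipschitz and solves $\mathcal A\varphi=h-\pi(h)$. For every $\alpha\in(0,1)$,*
$$\|\nabla^2\varphi\|_{C^\alpha(B(x,1))}\le C_\alpha V(x).$$
*The constants depend on $h$ only through its Lipschitz constant.*

**Lemma 3.2.** *For each integer $p\ge1$ and all small $\eta$, one has $P_\eta V^p\le(1-c\eta)V^p+C\eta$. Consequently $\mathbb E_iV(\theta_k)^p\le CV(\theta_i)^p$ for $k\ge i$, both under Assumption 2.3 and for small constant steps. In the latter case, invariant laws exist and satisfy $\pi_\eta(V^p)\le C$.*

### 3.3. Reduction of the remainder

The next lemma replaces $e_\eta$ by a band-limited function.

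**Lemma 3.3.** *For small $\delta$ there is a function $\psi=\sum_\lambda\psi_\lambda$, the sum being over powers of two $1\le\lambda\le\delta^{-2}$, with the following properties.*

*(a) The support of $\hat\psi_\lambda$ lies in $\{\lambda/2\le|\omega|\le2\lambda\}$, or in $\{|\omega|\le2\}$ if $\lambda=1$. Moreover $\|\psi_\lambda\|_\infty+\|\psi_\lambda\|_2\lessapprox\lambda^{-3}$.*

*(b) For $\eta\asymp\delta^2$, put $G_\eta=D_\eta\psi$. Then*
$$\|D_\eta\psi_\lambda\|_\infty\lessapprox\min(\delta^2\lambda,\lambda^{-1}),\qquad\|G_\eta\|_\infty\lessapprox\delta,\qquad\|\nabla G_\eta\|_\infty\lessapprox1,$$
*and, for an integer $p=p(\epsilon)$,*
$$|e_\eta-G_\eta\circ\Phi_\eta|\lessapprox\delta^2V^p.\tag{3.2}$$

**Lemma 3.4.** *Let Assumption 2.3 hold.*

*(a) Let $w_k=\eta_k$ or $w_k=\eta_k^{-1}$. For continuous $g$ of polynomial growth,*
$$\frac{\sum_{k\le n}w_kg(\theta_{k-1})}{\sum_{k\le n}w_k}\to\pi(g)\quad\text{in }L^1.$$

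*(b) The limit (1.1) holds with $S_n+R_n$ in place of $S_n$, and so does (1.2) if $a$ exists. They hold for $S_n$ itself if, for some $c>0$,*
$$\mathbb E\max_{n\le m\le2n}|R_m-R_n|\le Cn^{-c}\sqrt{T_n}.\tag{3.3}$$

For a block of indices $I=(i,i']$, write $\Gamma_I=\sum_{k\in I}G_k(Y_k)$.

**Lemma 3.5.** *Let Assumption 2.3 hold, and partition $(n,2n]$ into blocks $I=(i,i']$ of at most $\ell$ indices. Then*
$$\mathbb E\max_{n\le m\le2n}|R_m-R_n|\lessapprox n\delta^2+\delta\sqrt{n\ell}+\sum_I\mathbb E|\mathbb E_i\Gamma_I|.$$

## 4. Proof of Theorem 2.5 (CLT and FCLT)

Fix $s\in(\kappa,\infty)$ if $\kappa<\infty$, and put $s=\infty$ otherwise.

**Lemma 4.1.** *Let $I=(i,i']$ have at most $\delta^{-2}$ indices, with $\eta_k\asymp\delta^2$ on $I$. Then*
$$|\mathbb E_i\Gamma_I|\lessapprox\delta^{-1+1/s}V(\theta_i).$$

*Proof.* For $s=\infty$ this follows from $\|G_k\|_\infty\lessapprox\delta$. Let $s<\infty$. We first check that
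$$1-q(u)^2\ge c\min(|u|^2,|u|^{-2s}).\tag{4.1}$$
The function $1-q$ satisfies such a bound near $0$ because $\Sigma$ is invertible, and near infinity because $s>\kappa$. It has no zero $u\ne0$, since all integer multiples of a zero are zeros. Now (4.1) follows from
$$1-q(2u)=2\,\mathbb E\sin^2\langle u,\zeta\rangle\le2(1-q(u)^2).$$

*Step 1: entropy.* Condition on $\theta_i=z$. Run a second scheme $\tilde\theta$ with the same innovations, starting from an independent uniform point of $z+[0,\delta^2]^d$. Put $\tilde Y_k=\Phi_k(\tilde\theta_{k-1})$. Since $\sum_I\eta_k\le C$, we have $|\tilde Y_k-Y_k|\le C\delta^2$. Replacing $Y_k$ by $\tilde Y_k$ therefore changes $\Gamma_I$ by $\lessapprox1$.

Let $\rho_k$ be the density of $\tilde Y_k$, let $f_k=\sqrt{\rho_k}$, and set
$$\mathcal E_k=\|f_k\|_2^2-\|Q_kf_k\|_2^2=\int\big(1-q(\sqrt{\eta_k}\,\omega)^2\big)|\hat f_k(\omega)|^2\,d\omega.$$
All the densities involved are bounded and have finite second moments. Their entropies $\mathsf H=-\int\rho\log\rho$ are thus finite.

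The map $\Phi_k$ is a bi-Lipschitz bijection with Jacobian at least $(1-L\eta_k)^d$. Hence
$$\mathsf H(\tilde Y_k)\ge\mathsf H(\tilde\theta_{k-1})-C\eta_k.$$
The density of $\tilde\theta_k$ is $Q_k\rho_k$. Using $\mathrm{KL}(\rho\|\rho')\ge\|\sqrt\rho-\sqrt{\rho'}\|_2^2$, we obtain
$$\begin{aligned}\mathsf H(\tilde\theta_k)-\mathsf H(\tilde Y_k)&=\mathbb E\,\mathrm{KL}\big(\rho_k(\cdot-\sqrt{\eta_k}\,\zeta)\,\big\|\,Q_k\rho_k\big)\\&\ge\mathbb E\big\|f_k(\cdot-\sqrt{\eta_k}\,\zeta)-\sqrt{Q_k\rho_k}\big\|_2^2\ \ge\ \mathcal E_k.\end{aligned}$$
The last step holds because the mean $Q_kf_k$ minimizes the mean square distance. Since $\mathsf H(\tilde\theta_i)=2d\log\delta$ and $\mathsf H(\tilde\theta_{i'})\le C+\mathbb E|\tilde\theta_{i'}|^2\le CV(z)$, summation gives
$$\sum_{k\in I}\mathcal E_k\lessapprox V(z).\tag{4.2}$$

*Step 2: almost invariance.* Let $Z$ be a sum of $2N$ independent copies of $\sqrt{\eta_k}\,\zeta$. By Cauchy–Schwarz, Plancherel and $1-q^{2N}\le N(1-q^2)$,
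$$\|Q_k^{2N}\rho_k-\rho_k\|_1\le2\big(\mathbb E\|f_k(\cdot-Z)-f_k\|_2^2\big)^{1/2}\le2\sqrt{2N\mathcal E_k}.\tag{4.3}$$

*Step 3: one frequency band.* Let $\lambda\ge2$ and $g_k=D_k\psi_\lambda$. On the support of $\hat g_k$, (4.1) gives
$$1-q(\sqrt{\eta_k}\,\omega)^2\ge\Delta:=c\min\big((\delta\lambda)^2,(\delta\lambda)^{-2s}\big).$$
Take $N=\lceil(d+2)\Delta^{-1}\log(1/\delta)\rceil$. As $\lambda\le\delta^{-2}$ and $\|g_k\|_2\le C\lambda^2\|\psi_\lambda\|_2$, Fourier inversion gives
$$\|Q_k^{2N}g_k\|_\infty\le C\delta^{d+2}\lambda^{d/2}\|g_k\|_2\lessapprox\delta^2.$$
Together with (4.3), this yields
$$|\mathbb Eg_k(\tilde Y_k)|\lessapprox\|g_k\|_\infty\min\big(1,\sqrt{\mathcal E_k/\Delta}\big)+\delta^2.$$
By (4.2) and Cauchy–Schwarz, $\sum_I\sqrt{\mathcal E_k}\lessapprox\delta^{-1}V(z)$. Therefore
$$\sum_{k\in I}|\mathbb Eg_k(\tilde Y_k)|\lessapprox1+\delta^{-2}V(z)\,\min(\delta^2\lambda,\lambda^{-1})\,\min(1,\delta\Delta^{-1/2}).$$
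If $\lambda\le1/\delta$, the product of the two minima is at most $C\delta^2$. If $\lambda>1/\delta$, we use $\min(1,t)\le t^{1/s}$ to bound it by
$$C\lambda^{-1}\big(\delta(\delta\lambda)^s\big)^{1/s}=C\delta^{1+1/s}.$$
The band $\lambda=1$ contributes $\lessapprox1$ by Lemma 3.3. Summing over the $O(\log(1/\delta))$ bands proves the lemma. ∎

*Proof of Theorem 2.5.* Since $\beta>\beta_*$, we may choose $s$ with $\beta(2+1/s)>1$. Lemmas 3.5 and 4.1, with $\ell=\lfloor\delta^{-2}\rfloor$ and $O(n\delta^2)$ blocks, give
$$T_n^{-1/2}\,\mathbb E\max_{n\le m\le2n}|R_m-R_n|\lessapprox\delta+\sqrt n\,\delta^{2+1/s}.$$
Both terms are negative powers of $n$. For small $\epsilon$ we obtain (3.3), and Lemma 3.4 applies. ∎

## 5. Proof of Theorem 2.6 (failure of tightness)

### 5.1. A resonant drift

Let $U_0$ be smooth, zero on $B(0,1)$, and equal to $|x|^2/2$ outside $B(0,2)$. Choose disjoint balls $B(x_j,3r_j)\subset B(0,1)$, $j\ge1$, and smooth functions $\chi_j,\tilde\chi_j$ with values in $[0,1]$ such that:

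- $\chi_j$ is nonzero and supported in $B(x_j,r_j)$;
- $\tilde\chi_j$ equals $1$ on $B(x_j,2r_j)$ and is supported in $B(x_j,3r_j)$.

For frequencies $\omega_j\in\mathbb R^d$ with $|\omega_j|\ge1+\|\tilde\chi_j\|_{C^2}$, put
$$U(x)=U_0(x)+\sum_{j\ge1}2^{-j}\tilde\chi_j(x)\frac{\cos\langle\omega_j,x\rangle}{\langle\omega_j,\Sigma\omega_j\rangle},\qquad b=-\Sigma\nabla U.\tag{5.1}$$
The $j$th summand has $C^2$ norm at most $C2^{-j}$. Thus $b$ is $C^1$ and Lipschitz, and $b(x)+\Sigma x$ is bounded, so Assumption 2.1 holds. The density $\varpi\propto e^{-2U}$ is bounded below on $B(0,1)$, and $\|\nabla\varpi\|_1\le C$. None of these constants depends on the frequencies.

**Lemma 5.1.** *For each $j$ there is $c_j>0$, independent of all the frequencies, with the following property. Suppose that $0<\eta\le c_j$, $|\omega_j|\ge1/c_j$ and $1-q(\sqrt\eta\,\omega_j)\le\eta$. Then there are functions $h_j,F_j$ with $\|h_j\|_{C_b^1}\le1/j$ and $\|F_j\|_\infty\le1/|\omega_j|$ such that*
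$$h_j-\pi(h_j)\ge\frac{P_\eta F_j-F_j}{\eta}+\frac{c_j}{|\omega_j|}\quad\text{on }\mathbb R^d.\tag{5.2}$$

*Proof.* Write $\chi=\chi_j$, $\omega=\omega_j$ and $\mathbf e(x)=e^{\mathrm i\langle\omega,x\rangle}$. In this proof constants may depend on $j$. The symbol $o(1)$ refers to $\eta\to0$ and $|\omega|\to\infty$, uniformly in $x$ and in the other frequencies.

Let $Z=e^{\mathrm i\sqrt\eta\langle\omega,\zeta\rangle}$. By symmetry and the hypothesis, $|\mathbb E(Z-1)|\le\eta$ and $\mathbb E|Z-1|^2\le2\eta$. We have $Q_\eta(\chi\mathbf e)=(\chi+\eta g)\mathbf e$, where
$$\begin{aligned}\eta g(x)={}&\mathbb E[\chi(x+\sqrt\eta\,\zeta)-\chi(x)]+\chi(x)\,\mathbb E(Z-1)\\&+\mathbb E\big[(\chi(x+\sqrt\eta\,\zeta)-\chi(x))(Z-1)\big].\end{aligned}$$
Each of the three terms is $O(\eta)$, the last by Cauchy–Schwarz. The same holds for their gradients, so $\|g\|_{C_b^1}\le C$.

On $B(x_j,2r_j)$ we have $|b|\le C/|\omega|$ and $\langle\omega,b(x)\rangle=2^{-j}\sin\langle\omega,x\rangle$. On this ball, therefore,
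$$P_\eta(\chi\mathbf e)=\mathbf e\,e^{\mathrm i\eta\langle\omega,b\rangle}\,(\chi+\eta g)\circ\Phi_\eta,$$
and expanding gives
$$\eta^{-1}\big[P_\eta(\chi\mathbf e)-\chi\mathbf e\big]=\big(g+\mathrm i\,2^{-j}\chi\sin\langle\omega,\cdot\rangle\big)\mathbf e+o(1).\tag{5.3}$$

If $x$ lies outside this ball, then for small $\eta$ both $x$ and $\Phi_\eta(x)$ are at distance at least $r_j/2$ from the support of $\chi$. Hence $|P_\eta(\chi\mathbf e)(x)|$ and $\eta|g(x)|$ are at most $\mathbb P(\sqrt\eta|\zeta|\ge r_j/2)=o(\eta)$. So (5.3) holds on all of $\mathbb R^d$.

Put $F=\chi\cos\langle\omega,\cdot\rangle$ and
$$H=\operatorname{Re}(g\mathbf e)+2^{-j-1}\chi\cos\langle2\omega,\cdot\rangle-2^{-j-1}\chi.$$
The real part of (5.3) reads $\eta^{-1}(P_\eta F-F)=H+o(1)$. By one integration by parts, the first two terms of $H$ have $\pi$-integral $O(1/|\omega|)$. Consequently
$$H-\pi(H)=\eta^{-1}(P_\eta F-F)+2^{-j-1}\pi(\chi)+o(1),$$
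and $\pi(\chi)$ is bounded below. Finally, $\|H\|_{C_b^1}\le C_j|\omega|$ for some $C_j\ge1$. Dividing $H$ and $F$ by $jC_j|\omega|$ gives $h_j$ and $F_j$. ∎

### 5.2. The smooth obstruction

**Lemma 5.2.** *Let $b(x)=-\Sigma x$, and let Assumptions 2.2 and 2.3 hold. There is $h\in C_c^\infty$ for which (1.1) fails if $\beta\le1/3$, and for which $S_n(h)/\sqrt{T_n}$ is not tight if $\beta<1/3$.*

*Proof.* Take $h=\mathcal AF$ with $F\in C_c^\infty$, so that $\varphi=F-\pi(F)$. Taylor's formula gives
$$e_\eta=\eta\,\mathcal BF+O(\eta^{3/2}V^3),\tag{5.4}$$
where
$$\mathcal BF=\tfrac12\nabla^2F[b,b]+\tfrac12\mathbb E\nabla^3F[b,\zeta,\zeta]+\tfrac1{24}\mathbb E\nabla^4F[\zeta,\zeta,\zeta,\zeta].$$
Let $F(x)=|x|^2\chi(x/r)$, where $\chi\in C_c^\infty$ equals $1$ near $0$. As $r\to\infty$, we have $\pi(\mathcal BF)\to\pi(|b|^2)>0$. Fix $r$ with $\pi(\mathcal BF)>0$.

Put $t_n=\sum_{k\le n}\eta_k$. Lemma 3.4(a) gives $R_n/t_n\to\pi(\mathcal BF)$ in $L^1$, and $t_n/\sqrt{T_n}\asymp n^{(1-3\beta)/2}$. Both claims follow, since $(S_n+R_n)/\sqrt{T_n}$ has a centered normal limit by Lemma 3.4(b). ∎

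### 5.3. Proof of Theorem 2.6

The maps $\Lambda_m(h)=S_m(h)/\sqrt{T_m}$ are continuous and linear from $C_b^1$ to the space $L^0$ of random variables with convergence in probability. Boundedness in $L^0$ is tightness. By the Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.5), if the set of $h$ with a bounded orbit is not meagre, then $\{\Lambda_m\}$ is equicontinuous and every orbit is bounded. For $\beta<1/3$, the theorem thus follows from Lemma 5.2.

Let $1/3\le\beta<\beta_*$, so that $\kappa>1$. Choose $s\in(1,\kappa)$ with $\beta(2+1/s)<1$. There are vectors $u$ of arbitrarily large norm with $1-q(u)\le|u|^{-2s}$.

Fix $j$ and take such a $u$. Let $n$ be the largest power of two with $\eta_{2n}\ge|u|^{-2s}$. Let $I=(i,i']\subset(n,2n]$ be the interval given by Assumption 2.4, and let $\eta$ be the step on it. Then
$$1-q(u)\le\eta,\qquad\eta\asymp\delta^2\asymp|u|^{-2s}.$$
Set $\omega_j=u/\sqrt\eta$, so that $|\omega_j|\asymp\delta^{-1-1/s}$ and
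$$\frac{|I|}{|\omega_j|\sqrt{T_n}}\ge\frac{c\,n^{(1-\beta(2+1/s))/2}}{\log n}.$$
The right side tends to infinity with $|u|$. We choose $u$ so large that $\omega_j$ is admissible in (5.1), Lemma 5.1 applies, and $c_j|I|/|\omega_j|\ge j\sqrt{T_n}$. This choice does not involve the other frequencies. Making it for every $j$ defines $U$.

Summing (5.2) along the scheme gives
$$S_{i'}(h_j)-S_i(h_j)\ge j\sqrt{T_n}+\eta^{-1}\sum_{k\in I}(P_\eta F_j-F_j)(\theta_{k-1}).$$
The last sum is a telescoping sum plus a martingale with increments at most $2/|\omega_j|$. The last term therefore has $L^2$ norm at most
$$\frac{C\sqrt n}{\eta|\omega_j|}\le\frac{C\sqrt{T_n}}{|u|},$$
with $C$ independent of $j$.

Since $T_i\asymp T_{i'}\asymp T_n$, we conclude that $|\Lambda_i(h_j)|+|\Lambda_{i'}(h_j)|\to\infty$ in probability as $j\to\infty$. But $h_j\to0$ in $C_b^1$. Hence $\{\Lambda_m\}$ is not equicontinuous, which proves the theorem. ∎

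## 6. Proof of Theorem 2.7 (exact powers)

By Lemma 5.2 and Theorem 2.5, it remains to prove (3.3) for $1/3<\beta\le1/2$. The limit $a(t)=t^{1+\beta}$ exists here. Throughout this section $d=1$, $n$ is large and $n<k\le2n$.

### 6.1. Averaging over the step sizes

Define
$$m_k(\omega)=1+\frac{1-q(\sqrt{\eta_k}\,\omega)^2}{\eta_k},\qquad\|f\|_{\pm,k}^2=\int m_k^{\pm1}|\hat f|^2.$$
These two norms are dual to each other. If $\zeta'$ is an independent copy of $\zeta$, then
$$\|f\|_{+,k}^2-\|f\|_2^2=\frac{\|f\|_2^2-\|Q_kf\|_2^2}{\eta_k}=\frac{\mathbb E\|f(\cdot+\sqrt{\eta_k}\,\zeta)-f(\cdot+\sqrt{\eta_k}\,\zeta')\|_2^2}{2\eta_k}.$$
It follows that $Q_k$ contracts $\|\cdot\|_{+,k}$. It also follows that, for bounded Lipschitz $w$,
$$\|wf\|_{+,k}\le C_w\|f\|_{+,k},\qquad\|f^2\|_{+,k}\le2\|f\|_\infty\|f\|_{+,k}.\tag{6.1}$$

**Lemma 6.1.** *One has $m_k(\omega)\ge c(1+\omega^2)$ for $|\omega|\le c/\delta$. Moreover*
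$$\frac1n\sum_{n<k\le2n}\frac1{m_k(\omega)}\le C\Big(\delta+\frac1{1+\omega^2}\Big)\qquad\text{for }|\omega|\le2\delta^{-2}.$$

*Proof.* The function
$$\nu(u)=(1-q(u)^2)^{1/2}=2^{-1/2}\big\|e^{\mathrm iu(\zeta-\zeta')}-1\big\|_{L^2(\mathbb P)}$$
is even and subadditive. It satisfies $\nu(u)\ge c|u|$ on some interval $[-c_0,c_0]$. This gives the first claim, and the second for $|\omega|\le c/\delta$.

Let $c/\delta\le|\omega|\le2\delta^{-2}$. Because the steps are exact powers, consecutive points $u_k=\sqrt{\eta_k}|\omega|$ are at distance $\asymp\delta|\omega|/n$. These points lie in $O(\delta|\omega|)$ closed intervals $J$ of length $c_0$.

If $u_J$ minimizes $\nu$ on $J$, then $c|u-u_J|\le\nu(u-u_J)\le2\nu(u)$ for $u\in J$. Since $|\omega|\le2n$, we get
$$\sum_{u_k\in J}\frac1{m_k(\omega)}\le\sum_k\frac1{1+c(u_k-u_J)^2/\delta^2}\le\frac{Cn}{|\omega|}.$$
Summing over $J$ finishes the proof. ∎

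Lemma 3.3 gives $\|\psi'''\|_2\lessapprox1$, and $|\widehat{G_k'}|\le C\min(\delta^2\omega^2,1)|\widehat{\psi'''}|$ with support in $|\omega|\le2\delta^{-2}$. Lemma 6.1 therefore implies
$$\sum_k\|G_k'\|_{-,k}^2\lessapprox n\delta.\tag{6.2}$$

Let $F_\pi$ be the distribution function of $\pi$, and put
$$f_k=\eta_k^{-1}\big[Q_k(F_\pi\circ\Phi_k^{-1})-F_\pi\big].$$
The density $\varpi$ has Gaussian tails and satisfies $\frac{\sigma^2}2\varpi'=b\varpi$. Hence $\varpi''\in L^2$, and
$$F_\pi\circ\Phi_k^{-1}=F_\pi-\eta_k\tfrac{\sigma^2}2\varpi'+O_{L^2}(\eta_k^2).$$
Up to $O_{L^2}(\delta^2)$, the function $f_k$ thus has Fourier transform
$$\Big[\frac{q(\sqrt{\eta_k}\,\omega)-1}{\eta_k}+\frac{\sigma^2}2\omega^2q(\sqrt{\eta_k}\,\omega)\Big]\frac{\hat\varpi(\omega)}{\mathrm i\omega}.$$
Its modulus is at most $C\min(\delta^2|\omega|,|\omega|^{-1})|\widehat{\varpi''}|$. We apply Lemma 6.1 for $|\omega|\le2\delta^{-2}$ and $m_k\ge1$ for larger $|\omega|$. This gives
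$$\|f_k\|_2\le C\delta,\qquad\sum_k\|f_k\|_{-,k}^2\le Cn\delta^3.\tag{6.3}$$

### 6.2. An energy inequality

Let $\varphi^0$, $e_k^0$ and $G_k^0$ be the objects of Section 3 for the test function $h(x)=x$. Put $w=-(\varphi^0)'$.

We claim that $1/L\le w\le C$ and that $w$ is Lipschitz. The upper bound is in Lemma 3.1. The lower bound follows from $X_t^y-X_t^x\ge e^{-Lt}(y-x)$ for $y>x$. Differentiating the Poisson equation gives
$$-\tfrac{\sigma^2}2(\varpi w')'=(1+b'w)\varpi\quad\text{a.e.}$$
Integrating from $\pm\infty$, we find $|w'|\le C\min(F_\pi,1-F_\pi)/\varpi$. This ratio is bounded, because $\varpi'/\varpi\to\mp\infty$ as $x\to\pm\infty$. The claim follows.

Fix $i\in[n,2n)$ and condition on $\theta_i=z$. For $k\ge i$ let $v_k$ be the distribution function of $\theta_k$ minus $F_\pi$, and let $\mathcal J_k=\int v_k^2w$. For $k>i$ put
$$\tilde v_k=v_{k-1}\circ\Phi_k^{-1},\qquad N_k=\|\tilde v_k\|_{+,k}.$$

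**Lemma 6.2.** *There are numbers $\varrho_k\ge\delta^3$, independent of $i$ and $z$, such that $\sum_k\varrho_k\lessapprox n\delta^3$ and*
$$\mathcal J_k\le\mathcal J_{k-1}-c\,\eta_kN_k^2+\eta_kV(z)^{2p}\varrho_k.$$

*Proof.* We have $v_k=Q_k\tilde v_k+\eta_kf_k$. Since $Q_k(\tilde v_k^2)\ge(Q_k\tilde v_k)^2$ and $w\ge1/L$,
$$\int(Q_k\tilde v_k)^2w\le\int\tilde v_k^2\,Q_kw-L^{-1}\big(\|\tilde v_k\|_2^2-\|Q_k\tilde v_k\|_2^2\big).$$
A change of variables and the definition of $e_k^0$ give
$$\int\tilde v_k^2\,Q_kw=-\int v_{k-1}^2(P_k\varphi^0)'=\mathcal J_{k-1}-\eta_k\|v_{k-1}\|_2^2-\eta_kA_k,$$
where $A_k=\int v_{k-1}^2(e_k^0)'$. Also $\|v_{k-1}\|_2\asymp\|\tilde v_k\|_2$. Using (6.1) and (6.3) for the terms containing $f_k$, we obtain
$$\mathcal J_k\le\mathcal J_{k-1}+\eta_k\big(-cN_k^2+CN_k\|f_k\|_{-,k}+C\delta^4+|A_k|\big).\tag{6.4}$$

It remains to bound $A_k$. The function $\tilde v_k$ is a difference of two distribution functions, one of which has a bounded density. Esseen's smoothing inequality (Feller, 1971, Section XVI.3), Cauchy–Schwarz and Lemma 6.1 give
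$$\|v_{k-1}\|_\infty=\|\tilde v_k\|_\infty\le C\int_{|\omega|\le c/\delta}\big|\widehat{\tilde v_k}\big|+C\delta\le C(N_k+\delta).$$

The measure $|d(v_{k-1}^2)|$ is at most $2\|v_{k-1}\|_\infty(\mathrm{Law}(\theta_{k-1})+\pi)$. Integration by parts, (3.2) and Lemma 3.2 then yield
$$\Big|A_k-\int\tilde v_k^2(G_k^0)'\Big|\lessapprox\delta^2V(z)^p\|\tilde v_k\|_\infty.$$
Put $g_k=\|(G_k^0)'\|_{-,k}$. By (6.1), the integral on the left has modulus at most $2\|\tilde v_k\|_\infty N_kg_k$. By integration by parts, its modulus is also at most $4\|\tilde v_k\|_\infty\|G_k^0\|_\infty$. Therefore
$$\begin{aligned}|A_k|&\lessapprox(N_k+\delta)\big[\min(N_kg_k,\delta)+\delta^2V(z)^p\big]\\&\le N_k^{3/2}(\delta g_k)^{1/2}+\delta N_kg_k+(\delta^2N_k+\delta^3)V(z)^p.\end{aligned}$$
Insert this in (6.4) and apply Young's inequality. We obtain the lemma with
$$\varrho_k=K\big(\|f_k\|_{-,k}^2+\delta^2g_k^2+\delta^3\big),\qquad1\le K\lessapprox1.$$
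The bound on $\sum_k\varrho_k$ follows from (6.3) and from (6.2) applied to $G_k^0$. ∎

### 6.3. Proof of Theorem 2.7

Partition $(n,2n]$ into $O(n\delta^3)$ blocks of at most $\ell=\lfloor\delta^{-3}\rfloor$ indices. Put $\ell_0=\lceil\delta^{-2-\epsilon}\rceil$. In a block $I=(i,i']$, the first $\ell_0$ terms contribute $\lessapprox\delta^{-1}$ to $\Gamma_I$.

Suppose that $I$ has more than $\ell_0$ terms, and condition on $\theta_i=z$. We have $\mathcal J_i\le CV(z)$ and $\mathcal J_{k-1}\le CN_k^2$. Iterating Lemma 6.2 gives
$$\mathcal J_{i+\ell_0}\le Ce^{-c\delta^{-\epsilon}}V(z)+C\delta^2V(z)^{2p}\sum_I\varrho_k\le C\delta^2V(z)^{2p}\sum_I\varrho_k.$$
Summing Lemma 6.2 over the rest of the block, we obtain
$$\sum_{i+\ell_0<k\le i'}N_k^2\le CV(z)^{2p}\sum_I\varrho_k.\tag{6.5}$$

Integration by parts shows that
$$\mathbb E_iG_k(Y_k)=\pi(G_k\circ\Phi_k)-\int G_k'\tilde v_k.$$
By Plancherel, $|\pi(G_k)|\le C\delta^2\|\psi''\|_2\|\varpi''\|_2\lessapprox\delta^2$. Since $\|G_k'\|_\infty\lessapprox1$, the same bound holds for $\pi(G_k\circ\Phi_k)$. Hence
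$$|\mathbb E_iG_k(Y_k)|\lessapprox\delta^2+\delta^{-1}N_k^2+\delta\|G_k'\|_{-,k}^2.$$
Combining this with (6.2), (6.5) and Lemma 3.2 gives $\sum_I\mathbb E|\mathbb E_i\Gamma_I|\lessapprox n\delta^2$. Lemma 3.5 now yields
$$T_n^{-1/2}\,\mathbb E\max_{n\le m\le2n}|R_m-R_n|\lessapprox\sqrt n\,\delta^3+\sqrt\delta.$$
For $\beta>1/3$ and small $\epsilon$, this is (3.3). ∎

## 7. Proof of Theorem 2.8 ($\mathbf W_1$ bias)

Let $\delta=\sqrt\eta$. Invariance gives $\pi_\eta(h)-\pi(h)=-\pi_\eta(e_\eta)$. Apply (3.2) and Lemma 4.1 to the stationary scheme on a block of $\lfloor\delta^{-2}\rfloor$ steps. This yields $|\pi_\eta(e_\eta)|\lessapprox\delta^{1+1/s}$, uniformly over $1$-Lipschitz $h$. The upper bound follows on taking $1/s$ close to $1/\kappa$ and $\epsilon$ small.

Now let $\vartheta>\frac12+\frac1{2\kappa}$. If $\kappa=1$, take $b$ and $h$ from Lemma 5.2. By (5.4) and $\pi_\eta\Rightarrow\pi$, the bias is $-\eta(\pi(\mathcal BF)+o(1))$, which is not $O(\eta^\vartheta)$.

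If $\kappa>1$, choose $s\in(1,\kappa)$ with $\frac12+\frac1{2s}<\vartheta$. For each $j$, take a large $u$ with $1-q(u)\le\eta:=|u|^{-2s}$, and set $\omega_j=u/\sqrt\eta$ in (5.1). Integrating (5.2) against $\pi_\eta$ gives
$$\mathbf W_1(\pi_\eta,\pi)\ge c_j\eta^{1/2+1/(2s)}.$$
If $u$ is large enough, then $\eta\le1/j$ and the right side exceeds $j\eta^\vartheta$. ∎

## Appendix A. Proof of lemmas in Section 3

### A.1. Proof of Lemma 3.1

Under Assumption 2.1, Eberle (2016, Corollary 2) gives
$$\mathbf W_1(\mathrm{Law}\,X_t^x,\mathrm{Law}\,X_t^y)\le Ce^{-ct}|x-y|.$$
So $\varphi$ is well defined and Lipschitz. In the sense of distributions it solves
$$\tfrac12\langle\Sigma,\nabla^2\varphi\rangle_{\rm HS}=h-\pi(h)-\langle b,\nabla\varphi\rangle.$$
The right side is $O(1+|x|)$. Interior $W^{2,r}$ estimates and Sobolev embedding give $\|\nabla\varphi\|_{C^\alpha(B(x,2))}\le C(1+|x|)$. The right side therefore has $C^\alpha$ norm at most $CV(x)$ on $B(x,2)$, and the interior Schauder estimate gives the claim. For both interior estimates, see Gilbarg and Trudinger (2001, Chapters 4 and 9). ∎

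### A.2. Proof of Lemma 3.2

Let $W=V(\Phi_\eta(x)+\sqrt\eta\,\zeta)-V(x)$. Then
$$\mathbb EW\le-K_1\eta V+C\eta+C\eta^2V,\qquad\mathbb E|W|^m\le C(\eta^2V^m+\eta V^{m-1})\quad(m\ge2).$$
Expanding $(V+W)^p$ and applying Young's inequality proves the first claim. The moment bound follows by iteration, since finitely many large steps only change the constant. The statements on $\pi_\eta$ are the standard consequences of this Lyapunov inequality for a Feller chain. ∎

### A.3. Proof of Lemma 3.3

Let $\tilde\varphi(x)=\varphi(x)\chi(\delta^\epsilon x)$, where $\chi\in C_c^\infty$ equals $1$ on the unit ball. By Lemma 3.1, $\|\tilde\varphi\|_{C^{2,1-\epsilon}}\lessapprox1$. The support of $\tilde\varphi$ has volume $\lessapprox1$. Its Littlewood–Paley pieces $\psi_\lambda$ therefore satisfy
$$\|\psi_\lambda\|_\infty+\|\psi_\lambda\|_2\lessapprox\lambda^{-3+\epsilon}.$$
Keeping those with $\lambda\le\delta^{-2}$ proves (a).

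Since the odd moments of $\zeta$ vanish,
$$\|D_\eta f\|_\infty\le C\min\big(\eta\|\nabla^4f\|_\infty,\|\nabla^2f\|_\infty\big).$$
Bernstein's inequality now gives the first three bounds in (b).

For (3.2), start from
$$(e_\eta-D_\eta\varphi)(x)=\int_0^1\big\langle b(x),\,\mathbb E\nabla\varphi(x+t\eta b(x)+\sqrt\eta\,\zeta)-\nabla\varphi(x)\big\rangle\,dt.$$
By Lemma 3.1 and $\mathbb E\zeta=0$, this is $O(\delta^{2-\epsilon}V(x)^2)$. Next,
$$|\nabla^2(\varphi-\tilde\varphi)|\le CV\,1_{\{|x|\ge\delta^{-\epsilon}\}}\le C\delta^2V^{1+1/\epsilon},$$
and the last bound passes to $|D_\eta(\varphi-\tilde\varphi)|$ by Taylor's formula. Finally,
$$\|D_\eta(\tilde\varphi-\psi)\|_\infty\lessapprox\sum_{\lambda>\delta^{-2}}\lambda^{-1+\epsilon}\lessapprox\delta^2,\qquad|G_\eta-G_\eta\circ\Phi_\eta|\lessapprox\delta^2V.$$
Adding these four estimates proves (3.2). ∎

### A.4. Proof of Lemma 3.4

By Abel summation, for $m\le n$ the first sum in (3.1) has modulus at most $2\eta_n^{-1}\max_{k\le n}|\varphi(\theta_k)|$. By Lemma 3.2, the mean of this bound is $O(n^{\beta+1/r})$ for every $r\ge1$, hence $o(\sqrt{T_n})$. Since $\varphi$ is Lipschitz,
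$$|M_k-M_{k-1}|\le C\eta_k^{-1/2}(1+|\xi_k|).\tag{A.1}$$
Lemma 3.3 gives $\mathbb E|e_k(\theta_{k-1})|\to0$. Thus $\mathbb E|S_n(h)|=o(n)$ for every Lipschitz $h$.

(a) The weights are monotone, $\sum w_k=\infty$, and
$$nw_n+\sum_{k<n}k|w_{k+1}-w_k|\le C\sum_{k\le n}w_k.$$
Abel summation therefore proves (a) for Lipschitz $g$. A continuous function of polynomial growth can be approximated by Lipschitz functions in the norm $\sup|g|/V^r$, for some $r$. Lemma 3.2 then gives the general case.

(b) By (A.1), $\sum_{k\le n}\mathbb E|M_k-M_{k-1}|^4=o(T_n^2)$, which implies the Lindeberg condition. By Lemma 3.1,
$$\eta_k\,\mathbb E_{k-1}(M_k-M_{k-1})^2=|\sigma^\top\nabla\varphi(\theta_{k-1})|^2+O\big(\sqrt{\eta_k}\,V(\theta_{k-1})^2\big).$$
Part (a) now gives $\langle M\rangle_n/T_n\to\pi(|\sigma^\top\nabla\varphi|^2)$ in probability. If $a$ exists, it is Lipschitz because $n/\eta_n\le CT_n$, and
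$$\langle M\rangle_{\lfloor nt\rfloor}/T_n\to a(t)\,\pi(|\sigma^\top\nabla\varphi|^2).$$
The martingale CLT and FCLT (Jacod and Shiryaev, 2003, Theorem VIII.3.33) give the assertions for $S_n+R_n$. Summing (3.3) over dyadic ranges gives $\mathbb E\max_{m\le n}|R_m|=o(\sqrt{T_n})$, which proves the last claim. ∎

### A.5. Proof of Lemma 3.5

By (3.2) and Lemma 3.2, replacing each $e_k(\theta_{k-1})$ by $G_k(Y_k)$ costs $\lessapprox n\delta^2$ in total. The variables $\Gamma_I-\mathbb E_i\Gamma_I$ are martingale differences of size $\lessapprox\delta|I|$, and $\sum_I|I|^2\le n\ell$. By Doob's inequality, the expected maximum of their partial sums is $\lessapprox\delta\sqrt{n\ell}$. The conditional means contribute at most $\sum_I\mathbb E|\mathbb E_i\Gamma_I|$. An incomplete block contributes $\lessapprox\delta\min(\ell,n)\le\delta\sqrt{n\ell}$. ∎
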